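\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Pb{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PP{\mathscr{P}}
\def\BB{\mathscr{B}}
\def\II{\mathcal{I}}
\def\TT{\mathcal{T}}
\def\1{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\emptyset}{\varnothing}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\bf A sharp threshold for the worst-case download time in an
epidemiological fluid model of BitTorrent-like networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the fluid limit of the open file-sharing network of Kesidis,
Konstantopoulos and Sousi, a system of $2^n$ mass-action equations for a file
of $n$ chunks, when peers arrive empty. For equal download and swap rates, we
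find the asymptotics, as $n\to\infty$, of the long-run mean download time,
maximised over all initial states containing every chunk. The relevant
parameter, held fixed, is the number of chunks that a seed would upload before
leaving an ideal swarm in which no contact is wasted. Above an explicit
threshold, approximately $0.499$, every trajectory is asymptotically as fast as
the ideal swarm. Below it, the worst case is slower by an explicit factor
exceeding $1.7$, and is realised by equilibria in which one chunk is rare. The
transition is thus discontinuous. When seeds stay for a time comparable to a
whole download, the limiting download time solves a quadratic equation.
Finally, for every fixed $n\ge2$ and arbitrary positive download and swap rates,
a lightly loaded network has $n$ stable asymmetric equilibria.

\vspace*{2mm}
\noindent{\footnotesize {\em Keywords and phrases.} {\sc peer-to-peer networks,
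fluid limit, missing piece syndrome, phase transition, renewal inequality}}

\noindent{\footnotesize {\em AMS subject classifications.} Primary 90B15, 34D05;
secondary 60K35, 92D30}
\end{abstract}

\section{Introduction}

In a BitTorrent swarm \cite{Cohen}, a file is cut into many chunks, and peers
who are still downloading serve one another with the chunks they already have.
A peer with the whole file, called a seed, gains nothing by staying. One would
like to know how fast such a swarm delivers the file, and how much help from
the seeds it needs in order to do so.

Kesidis, Konstantopoulos and Sousi \cite{KKS} modelled the swarm as an epidemic
in which each peer is labelled by its set of chunks and pairs of peers interact
by mass action. They derived a limiting ordinary differential equation (ODE)
and compared its symmetric equilibria for one and two chunks. They conjectured
that performance with many chunks is decided by quadratic conditions, and
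proposed to study it by reducing the ODE through symmetry. This presupposes
that the swarm forgets its initial state and that no chunk becomes rare.

In this paper, we determine when that presupposition gives the right download
time. We assume that peers arrive empty and that every chunk is initially
present. For equal download and swap rates and a number of chunks tending to
infinity, we compute the worst long-run download time over {\em all}
trajectories of the ODE, assuming neither symmetry nor convergence to an
equilibrium. There is a sharp threshold. If a seed stays long enough to upload
slightly less than half a chunk, at the contact rate of an ideal swarm, then
every trajectory achieves the ideal download time. As the stay is shortened
past the threshold, the worst case jumps by about $70\%$. Symmetric
trajectories show no trace of the transition. Under the same assumptions, but
with seeds staying for a time comparable to a download, we confirm the
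quadratic conjecture.

Earlier calculations for many chunks rely on some form of balance. Qiu and
Srikant \cite{QS} take chunk sets to be uniformly random. Massouli\'e and
Vojnovi\'c \cite{MV} prove asymptotic optimality at the symmetric equilibrium
of a model with a fixed contact rate per peer. Baccelli et al.\ \cite{BMNV}
obtain a square-root law for a spatial model with pairwise rates, and assume
rare chunks away. Hajek and Zhu \cite{HZ} identified the missing piece
syndrome, in which a growing ``one-club'' of peers waits for the same chunk.
Zhu and Hajek \cite{ZH} showed that, with a fixed contact rate per peer, one
extra upload per seed gives stability at every load; see also \cite{LRS}. For
two chunks, Norros et al.\ \cite{NRE} found that balance is unstable under
random contacts, and Griffin et al.\ \cite{GKAF} found asymmetric equilibria in
a controlled version of the model of \cite{KKS}.

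We take from \cite{HZ,ZH} the picture of a one-club drained by a branching
process of seeds. In their instability proofs the club is almost the whole
population. Here it is comparable to the rest of the swarm, and the spread of
the rare chunk among newcomers enters the threshold, through the constant
$\pi^2/6$. The main difficulty is to show that no asymmetric or oscillating
trajectory does worse than an equilibrium with a single club. For this we prove
that almost all chunks equalise along every trajectory, and then apply a
convexity argument, in the spirit of Kingman \cite{Kingman}, to a renewal
inequality for the rarest chunk.

Section \ref{model} recalls the model, and Section \ref{results} states the
results for many chunks. Estimates valid along every trajectory are derived in
Section \ref{ode}. The threshold is established in Section \ref{rare}, with one
calculation left to the Appendix. Section \ref{fixed} treats a fixed number of
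chunks, and Section \ref{final} lists what remains open.

\section{The model}\label{model}

\subsection{Interactions and the fluid limit}
The file is a set $F$ of $n$ chunks, and a peer is labelled by the subset $A$
which it holds. We write $A+i$ and $A-i$ for the addition and removal of a
chunk. Empty peers arrive at rate $\lambda$, and each seed departs at rate
$\delta$. A pair of peers with labels $A\subsetneq B$ performs a download at
rate $\beta$, in which $A$ receives a uniformly chosen chunk of $B\setminus A$.
A pair with incomparable labels performs a swap at rate $\gamma$, in which each
receives such a chunk from the other. All four rates are positive.

Replace $\lambda,\beta,\gamma$ by $N\lambda,\beta/N,\gamma/N$ and divide the
numbers of peers by $N$. By \cite[Theorem 1]{KKS}, if the initial states
converge as $N\to\infty$, then the process converges in probability, uniformly
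on bounded time intervals, to the solution $x_t\in\R_+^{\PP(F)}$ of
\begin{equation}\label{ODE}
\dot x^A=\lambda\1(A=\emptyset)-\delta x^F\1(A=F)
+\sum_{i\in A}x^{A-i}r_i(A-i)-x^A\sum_{i\notin A}r_i(A),
\end{equation}
where $\PP(F)$ is the set of subsets of $F$ and, for $i\notin A$,
\[
r_i(A):=\beta\sum_{B\ni i,\;B\supset A}\frac{x^B}{|B\setminus A|}
+\gamma\sum_{B\ni i,\;B\not\supset A}\frac{x^B}{|B\setminus A|}.
\]
All our results concern \eqref{ODE}.

\subsection{Notation}
Let
\[
P:=|x|=\sum_A x^A,\qquad w:=x^F,\qquad K:=\sum_i x^{F-i},\qquad U:=P-K-w .
\]
Thus $w$, $K$ and $U$ are the masses of peers lacking no chunk, one chunk, and
at least two chunks. For $J\subset F$ let $h_J:=\sum_{B\cap J\ne\emptyset}x^B$,
and write $h_i$ for $h_{\{i\}}$. Since $\dot P=\lambda-\delta w$, solutions
exist for all time.

A solution is {\em admissible} if $h_i>0$ for every $i$ at time $0$. By
induction on $|A|$, all its coordinates are then positive for $t>0$. It is
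{\em symmetric} if $x_0^A$, and hence $x_t^A$, depends only on $|A|$. As in
\cite{KKS}, we measure performance through Little's law, and define the
{\em mean download time} by
\[
D=D(x_0):=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T(P-w)\,dt .
\]

\subsection{Two examples}
For $n=1$, the endemic equilibrium has $D=\delta/(\lambda\beta)$. This is the
client-server value.

Next, take $\gamma=\beta$ and imagine an ideal swarm, in which every contact is
useful and the seeds are a negligible part of the population. A peer then needs
time $D=n/(\beta P)$, and $P=\lambda D$. We are led to define
\[
D_0:=\sqrt{\frac{n}{\lambda\beta}},\qquad d:=\frac{\delta}{\sqrt{n\lambda\beta}} .
\]
Here $D_0$ is the download time of the ideal swarm, and
$1/d=\beta\lambda D_0/\delta$ is the mean number of chunks that one of its
seeds uploads before leaving.

\section{The download time for a large number of chunks}\label{results}

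Put $\zeta:=\pi^2/6$ and, for $m>\sqrt\zeta$,
\begin{equation}\label{f}
f(m):=\Big(m-\frac1m\Big)\Big(1+\frac1{m^2-\zeta}\Big)
=m+\frac{\zeta-1}{m(m^2-\zeta)} .
\end{equation}
This function is strictly convex and tends to infinity at both ends of its
domain. Let $m_c$ be its minimiser and $d_c:=f(m_c)$. Numerically,
\[
m_c\approx1.702,\qquad d_c\approx2.005,\qquad 1/d_c\approx0.499 .
\]
For $d\ge d_c$, let $m(d)\ge m_c$ be the largest solution of $f(m)=d$.

\begin{theorem}\label{main}
Fix $d>0$ and $\epsilon>0$. The following hold for all $n\ge n_0(d,\epsilon)$
and all rates with $\gamma=\beta$ and $\delta=d\sqrt{n\lambda\beta}$.
\begin{enumerate}
\item[(a)] If $d<d_c$, every admissible solution satisfies
\[
\limsup_{t\to\infty}\Big|\frac{|x_t|}{\lambda D_0}-1\Big|\le\epsilon,
\qquad \Big|\frac{D}{D_0}-1\Big|\le\epsilon .
\]
For symmetric admissible solutions this is true whatever the value of $d$.
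\item[(b)] If $d\ge d_c$, every admissible solution satisfies
$D\le(m(d)+\epsilon)D_0$.
\item[(c)] If $d>d_c$, then for each chunk $i$ there is an admissible
equilibrium with $D\ge(m(d)-\epsilon)D_0$, in which a fraction $O(1/n)$ of the
peers hold $i$.
\end{enumerate}
In particular, with the supremum taken over admissible initial states,
\[
\lim_{n\to\infty}\ \sup_{x_0}\frac{D(x_0)}{D_0}=
\begin{cases}1,& d<d_c,\\ m(d),& d>d_c.\end{cases}
\]
\end{theorem}

In our second regime, the arrival rate, the departure rate and the rate
$\beta_0$ for transferring a whole file are fixed, and a chunk is transferred
$n$ times faster than the file.

\begin{theorem}\label{quad}
Fix $\lambda,\delta,\beta_0>0$ and let $\beta=\gamma=n\beta_0$. As $n\to\infty$,
$D(x_0)$ converges, uniformly over admissible initial states, to the positive
root $D_\infty$ of
\[
\lambda\beta_0\,D_\infty\,(D_\infty+1/\delta)=1 .
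\]
\end{theorem}

In this regime, therefore, fine splitting always improves on the unsplit value
$\delta/(\lambda\beta_0)$, by the limiting factor $1+\delta D_\infty$.

\paragraph{\em Comment:}
Here is a heuristic reading of \eqref{f}. Measure populations in units of
$\lambda D_0$. In a steady swarm of size $m$, the peers making progress have
mass $1/m$, so the club waiting for the rare chunk has mass $k=m-1/m$. A holder
of this chunk who has a fraction $b$ of the file passes it to a peer who has a
fraction $a$ with probability about $1/(nb(1-a))$ per contact. Now
\begin{equation}\label{integrals}
\iint_{0<a<b<1}\frac{da\,db}{b(1-a)}=\zeta,\qquad
\iint_{0<a<b<1}\frac{da\,db}{1-a}=1 .
\end{equation}
Moreover, each such holder sustains $k/(d-k)$ seeds by serving the club. The
reproduction number of the rare chunk is thus $m^{-2}(\zeta+k/(d-k))$, and it
equals $1$ exactly when $f(m)=d$.

\section{Behaviour of the ODE along every trajectory}\label{ode}

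In this section and the next, $\gamma=\beta$. Measuring time in units of $D_0$
and mass in units of $\lambda D_0$, we may assume that
\[
\lambda=1,\qquad\beta=\gamma=n,\qquad\delta=nd,\qquad D_0=1 .
\]
An $A$-peer then acquires chunks at total rate $nh_{F\setminus A}$, and
\begin{equation}\label{Pw}
\dot P=1-ndw,\qquad \dot w=n\sum_i x^{F-i}h_i-ndw\ \ge\ n(K-d)w .
\end{equation}
Either $d$ is fixed (Theorem \ref{main}) or $nd$ is fixed (Theorem \ref{quad}).
In both cases $d$ and $1/(nd)$ are bounded.

We consider an arbitrary admissible solution and take $n$ large. The word
{\em eventually} means after a time which may depend on $n$ and on the
solution. Lower bounds required of $n$, and all $O(\cdot)$ and $o(1)$ terms as
$n\to\infty$, are uniform over solutions and over such late times. We put
\[
L:=\log n,\qquad \eta:=n^{-1/40},\qquad \nu:=\eta^{10}=n^{-1/4},\qquad
\rho:=\exp(-n^{1/3}).
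\]

\subsection{A bound on the population}
For $0\le j\le n-2$, let $\BB_j:=\{A:j\le|A|\le n-2\}$. Let $U_j$ be the mass
of $\BB_j$, let $E_j$ be the rate at which mass enters it, and let
$R_j:=n\sum_{A\in\BB_j}x^Ah_{F\setminus A}$ be the rate at which its members
acquire chunks. Thus $U_0=U$ and $E_0=1$.

\begin{lemma}\label{band}
Suppose that, on some time interval, $P\le\Pi$ and $h_J\ge g>0$ whenever
$|J|\ge2$. Put $\Lambda:=2+\log(1+\Pi/g)$. Then there is a function $\Psi$ on
this interval with $0\le\Psi\le\Lambda U_j$ and
\[
\tfrac n2U_j^2\le-\dot\Psi+\Lambda(E_j+R_j).
\]
\end{lemma}

\proof
For $A\in\BB_j$, let $z_A:=\sum_{i\notin A}x^{A+i}$ and $h:=h_{F\setminus A}$.
The peers counted by $z_A$ are not seeds and change label at rate at most $nh$.
So $\dot z_A\ge nh(x^A-z_A)$. Since $h\ge\max(z_A,g)$, we get
$\dot z_A/(z_A+g)\ge\frac n2x^A-nh$. Define
\[
\Psi:=\sum_{A\in\BB_j}x^A\log\frac{\Pi+g}{z_A+g}.
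\]
The logarithms lie in $[0,\Lambda-2]$, and the inflows to the labels of $\BB_j$
add up to at most $E_j+R_j$. Hence
\[
\dot\Psi\le(\Lambda-2)(E_j+R_j)-\tfrac n2\sum_{A\in\BB_j}(x^A)^2+R_j .
\]
Of two distinct labels, at least one can obtain a chunk from the other.
Therefore $\frac n2U_j^2\le\frac n2\sum_{A\in\BB_j}(x^A)^2+R_j$, and the claim
follows.
\qed

\begin{lemma}\label{bounded}
$\limsup_{t\to\infty}P=O(\sqrt L)$.
\end{lemma}

\proof
Suppose that $P\le\Pi$ on $[t_0,t_1)$, where $t_0>0$. We make three estimates
on this interval.

(i) For $|J|=2$, let $G_J\le h_J$ be the mass holding exactly one chunk of $J$.
An empty peer obtains a chunk of $J$ at rate at least $h_J$. Hence
\[
\dot x^\emptyset\ge1-n\Pi x^\emptyset,\qquad \dot G_J\ge h_J(x^\emptyset-nG_J).
\]
So Lemma \ref{band} applies with
$g=\min\{\min_JG_J(t_0),\,x^\emptyset_{t_0}/n,\,1/(n^2\Pi)\}$. If $t_1=\infty$,
the same inequalities show that it eventually applies with $g=1/(2n^2\Pi)$.

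(ii) Take $j=0$ and let $Q:=\sum_{A\in\BB_0}(2n-|A|)x^A$, so that
$\dot Q\le2n-R_0$. The function $V:=(Q+\Psi/\Lambda)/n$ satisfies
$U\le V\le3U$ and $\dot V\le3-V^2/(18\Lambda)$. Hence
$U\le\max\{3U(t_0),8\sqrt\Lambda\}$. If $t_1=\infty$, then eventually
$U\le8\sqrt\Lambda$.

(iii) Suppose that $U\le u$. Put $\Theta:=u+d+1+2/(nd)$ and $\omega:=ndw$. By
\eqref{Pw}, $\dot P=1-\omega$, and $\dot\omega\ge n(P-\Theta+1)\omega$ whenever
$\omega\le2$. Consider the Volterra-type function
\[
W:=\tfrac12(P-\Theta)^2+\tfrac1n(\omega-1-\log\omega)\1(\omega<1).
\]
We have $\dot W\le0$ unless $\omega\ge1$ and $P\le\Theta$, in which case
$W\le\Theta^2/2$. So $W\le\max\{W(t_0),\Theta^2/2\}$.

First take $t_0=1$ and $\Pi=\max_{[1,t_1]}P$. The three estimates give
$\Pi\le C'\sqrt{\log(2+\Pi)}$, where $C'$ depends on $n$ and on the solution
but not on $t_1$. So $P$ is bounded.

Now take $\Pi=1+\limsup P$, $g=1/(2n^2\Pi)$, $u=8\sqrt\Lambda$, and $t_0$
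large. We cannot have $P>\Theta$ forever, since $\omega$ would reach $2$ and
remain at least $2$, forcing $\dot P\le-1$. So either $P\le\Theta$ eventually,
or there is a late time at which $P=\Theta$ and $\dot P\le0$, and hence $W=0$.
In both cases $\limsup P\le2\Theta$. Thus
$\Pi\le O(1)+16\sqrt{2+\log(1+2n^2\Pi^2)}$, which gives $\Pi=O(\sqrt L)$.
\qed

\subsection{Tagged peers and cohorts}
We change the clock to $s:=\int_0^tP$. It tends to infinity because
$\dot P\ge1-ndP$. From now on, quantities are regarded as functions of $s$, and
a dot still denotes $d/dt$.

A {\em tagged peer} has meetings at the points of a Poisson process of rate $n$
in the clock $s$. Each meeting carries a label $B$ with law $x/P$ and an
independent uniform ordering of $F$. If the peer's label is $A$, it takes the
first chunk of $B\setminus A$, if there is one. It never departs. Let $A_{s,b}$
be the label at time $s$ of a tagged peer which is empty at time $s-b$. Let
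$A^B_s$ be that of one which has label $B$ at time $s-1$. For $A\ne F$,
\eqref{ODE} is the forward equation of this chain, with immigration at rate
$1/P$. Hence
\begin{equation}\label{cohorts}
x^A(s)=\int_0^1\Pb(A_{s,b}=A)\frac{db}{P(s-b)}
+\sum_Bx^B(s-1)\,\Pb(A_s^B=A),\qquad A\ne F .
\end{equation}
We call the components of this mixture {\em cohorts}. Those in the integral
have {\em age} $b$. Those in the sum are {\em old}, and are assigned age $1$.
Let $p_i(s,b):=\Pb(i\in A_{s,b})$. For $u\in\R^F$ we write
$\av u:=n^{-1}\sum_iu_i$, and we operate on vectors coordinatewise.

Suppose that two labels $A\subset A'$ undergo the same meeting. If $A$ takes
nothing, then neither does $A'$. If $A$ takes a chunk, then either $A'$ takes
the same chunk or $A'$ already has it. So the inclusion persists and
$|A'\setminus A|$ does not increase. It follows that, for $0\le a\le b\le1$,
\begin{equation}\label{mono}
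p(s,a)\le p(s,b),\qquad \av{p(s,b)-p(s,a)}\le b-a,\qquad \av{p(s,b)}\le b,
\end{equation}
and that we may take $A^B_s\supset A_{s,1}$.

It also follows that inserting a meeting enlarges the final label by at most
one chunk. Consider any cohort, with label $A$ and marginals $p$, and let
$Z:=\sum_{i\in A}u_i$ for some $u\in[0,1]^F$. Given their number $N$, the
meetings are i.i.d., and replacing one changes $Z$ by at most $1$. McDiarmid's
inequality \cite{McD} bounds the conditional probability that
$|Z-\E[Z\mid N]|>r$ by $2e^{-2r^2/N}$. Moreover, $\E[Z\mid N]$ is $1$-Lipschitz
in $N$, and $N$ is Poisson with mean at most $n$. Since $\nu^2n=\sqrt n$, the
Poisson tail bound now gives
\begin{equation}\label{conc}
\Pb\big(|\av{u\1_A}-\av{up}|>\nu\big)\le\rho .
\end{equation}

Finally, follow a tagged peer which is empty at time $s_*$. At age $a\le1$ its
marginals are $p=p(s_*+a,a)$. Evaluating $x$ and $P$ at time $s_*+a$ and using
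\eqref{conc} with $u=\1_B$, we find
\[
\frac{dp_i}{da}=\frac nP\sum_{B\ni i}x^B\,
\E\Big[\frac{1}{|B\setminus A|};\,i\notin A\Big]\ge(1-p_i-\rho)H_i,\qquad
H_i:=\frac1P\sum_{B\ni i}\frac{x^B}{\av{\1_B(1-p)}+\nu}.
\]
Therefore
\begin{equation}\label{hazard}
1-p_i(s_*+a,a)\le\rho+\exp\Big(-\int_0^aH_i\Big).
\end{equation}

\begin{lemma}\label{floor}
Eventually $1/L\le P\le L$ and, for all $i\in F$ and $b\in[0,1]$,
\[
h_i-w\ge e^{-L^3},\qquad p_i(s,b)\ge b\,e^{-2L^3}.
\]
\end{lemma}

\proof
A cohort of age at most $3/4$ has label $F$ with probability at most $\rho$. So
the bounds on $P$ follow from Lemma \ref{bounded} and \eqref{cohorts}. A tagged
peer lacking $i$ obtains it at rate at least $h_i/P$, which is at most $1$.
Hence
\begin{equation}\label{crude}
p_i(s,b)\ge\frac1{2L}\int_{s-b}^sh_i .
\end{equation}
Let $S(s):=\int_{s-1/4}^sh_i$. Using the ages in $[\frac12,\frac34]$ in
\eqref{cohorts}, we get
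\[
h_i-w\ge\frac{S(s)}{8L^2}-L\rho\ \text{ on }[s,s+\tfrac14],
\qquad\text{and so}\qquad S(s+\tfrac14)\ge\frac{S(s)}{32L^2}-L\rho .
\]
An $s$-interval of length $\lceil2L^2\rceil$ lasts at least $2L$ in the clock
$t$. By \eqref{Pw}, on such an interval $nd\int w\,dt\ge L$, and so
$\int h_i\,ds\ge1/(nd)$. Thus $S\ge n^{-2}$ at the end of one of its
subintervals of length $1/4$. Every late time is reached from such a point in
$O(L^2)$ steps of the last display. Hence $h_i-w\ge\exp(-O(L^2\log L))$. The
bound on $p_i$ follows from \eqref{crude}.
\qed

\subsection{Equalisation of the chunks}
A peer of age $a$ has had about $na$ meetings. The next lemma says that almost
none of them were wasted, and that almost all chunks are equally represented.

\begin{lemma}\label{equal}
Eventually $\av{(a-p(s,a))_+}\le2\sqrt\eta$ for all $a\in[0,1]$.
\end{lemma}

\proof
Fix a late time $s_0$ and work in the window $[s_0-L^{10},s_0]$. Let $\chi_i$
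be the mass of peers which lack $i$ and lack at most $2\nu n$ chunks in all.
Call $i$ {\em good} if the integral of $\chi_i$ over the window is at most
$\eta^4$. Since $\sum_i\chi_i\le2\nu nL$, at most $\eta^4n$ chunks are not
good. Consider the property
\[
\mathsf H(c):\qquad p_i(s,b)\ge c\,(b-\eta)\quad
\text{for all good $i$ and all $b\in[0,1]$}.
\]
We claim that if $e^{-2L^3}\le c\le1-\sqrt\eta$ and $\mathsf H(c)$ holds on
$[s_1,s_0]$, then $\mathsf H(c+c(1-c)L^{-6})$ holds on $[s_1+2,s_0]$.

This suffices. Indeed, $\mathsf H(e^{-2L^3})$ holds throughout the window by
Lemma \ref{floor}, and each use of the claim raises $\log(c/(1-c))$ by at least
$L^{-6}/2$. After $O(L^9)$ steps we have $\mathsf H(1-\sqrt\eta)$ at $s_0$,
which implies the lemma. We prove the claim in three steps.

{\em Step 1: a comparison principle.} Let $c/2\le c_1\le1$ and
$q=q(a):=c_1(a-\eta)_+$, so that $1-q\ge\eta$. Follow a tagged peer which starts
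empty in the window. Suppose that, at each age at which $p_j\ge q$ for all good
$j$, we have
\begin{equation}\label{compare}
H_i\ge\frac{c_1(1-2L\chi_i)}{1-q}\qquad\text{for all good }i .
\end{equation}
Then $p_j\ge q$ for all good $j$, up to age $1$ or the end of the window. This
is trivial up to age $\eta$. If it holds up to an age $a\ge\eta$, then
$\int_0^aH_i\ge c_1\eta-\log(1-q(a))-2c_1L\eta^3$. So \eqref{hazard} gives
\begin{equation}\label{strict}
1-p_i\le\rho+(1-q)e^{-c_1\eta/2}<1-q,
\end{equation}
and the property extends beyond $a$ by continuity.

{\em Step 2: a lower bound on $H_i$.} Assume $\mathsf H(c)$ at the current
time, let $p_j\ge q$ for all good $j$, and let $i$ be good. Consider a cohort of
age $b$ with marginals $p'$. Whether or not it is old, we have
$p'_i\ge c(b-\eta)$ and
\[
\Delta:=\av{p'(1-p)}\le b(1-q)+\eta^4 .
\]
Suppose first that $\av{p'}<1-\nu$. By \eqref{conc}, with probability at least
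$p_i'-2\rho$ the label $B$ of the cohort contains $i$, differs from $F$, and
satisfies $\av{\1_B(1-p)}\le\Delta+\nu$. Per unit mass, the cohort therefore
contributes to $PH_i$ at least
\begin{equation}\label{contrib}
\frac{(p'_i-2\rho)_+}{\Delta+2\nu}\ \ge\ \frac{c\,(b-2\eta)_+}{(b+\eta)(1-q)}
\ \ge\ \frac c{1-q}\Big(1-\frac{3\eta}b\Big)_+ .
\end{equation}
In the cohorts with $\av{p'}\ge1-\nu$, the total mass lacking $i$ is at most
$\chi_i+2L\rho$. Their remaining non-seed members, and all the seeds present,
contribute at least $(1-\eta)/(1-q)$ per unit mass. We add these contributions,
using $1/L\le P\le L$ and
$\int_0^1\min(1,3\eta/b)\,db\le3\eta(1+L/40)$. The result is
\begin{equation}\label{neutral}
H_i\ge\frac c{1-q}\,(1-\eta L^3-L\chi_i).
\end{equation}

{\em Step 3: a strict gain.} By \eqref{neutral}, Step 1 applies with
$c_1=c(1-\eta L^3)$ to peers born after $s_1$. Let such a peer have age
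$a\in[\frac14,\frac12]$, and let $b\in[\frac12,\frac34]$. By \eqref{mono} and
the concavity of $u(1-u)$,
\begin{align*}
\Delta=\av{(p'-p)(1-p)}+\av{p(1-p)}&\le(b-a)(1-q)+\eta^4+a(1-a)\\
&=b(1-q)+\eta^4-a(a-q).
\end{align*}
Here $a(a-q)\ge(1-c)/16$. For these cohorts, the lower bound in \eqref{contrib}
thus improves by a factor of at least $1+(1-c)/16$. Their mass is at least
$1/(4L)$, so \eqref{neutral} gains the term $c(1-c)/(100L^2)$. At ages in
$[\frac12,\frac34]$, the exponential in \eqref{strict} consequently gains the
factor $\exp(-c(1-c)/(400L^2))$. At those ages $1-q\ge1/4$. Since
$1-c\ge\sqrt\eta$, we conclude that, for good $i$,
\[
p_i(s,b)\ge c(b-\eta)+c(1-c)L^{-3},\qquad
b\in[\tfrac12,\tfrac34],\quad s\in[s_1+1,s_0].
\]
Now repeat Step 2 for peers born after $s_1+1$, using this bound in the
numerator of \eqref{contrib}. For any choice of $c_1$ in Step 1, and at all
ages $a$, the bracket in \eqref{neutral} gains $(1-c)/(4L^5)$. So
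\eqref{compare} holds with $c_1=c+c(1-c)L^{-6}$, and Step 1 proves the claim.
\qed

\subsection{Macroscopic description}
Define
\[
Y(s):=\int_0^1\frac{db}{P(s-b)},\qquad \kappa:=P-Y .
\]
Thus $Y$ is the mass which arrived during the last unit of the clock $s$. By
\eqref{Pw},
\begin{equation}\label{slopes}
\frac{d\kappa}{ds}\le\frac1{P(s-1)},\qquad \frac{d(P^2)}{ds}\le2 .
\end{equation}

\begin{lemma}\label{macro}
The following hold eventually.
\begin{enumerate}
\item[(a)] $|U-Y|=|\kappa-K-w|\le n^{-1/300}$.
\item[(b)] $\int(K-d)\,dt\le2L^3/n$ over every time interval.
\item[(c)] If $d$ is fixed, then $\kappa\le d+o(1)$ and
$(d^2+2)^{-1/2}-o(1)\le P\le(d^2+2)^{1/2}+o(1)$.
\end{enumerate}
\end{lemma}

\proof
(a) By \eqref{mono} and \eqref{conc}, a cohort of age at most $1-2\nu$ lacks at
least two chunks with probability at least $1-\rho$. So $U=Y+U^\circ+O(L\nu)$,
where $U^\circ$ is the contribution of the old cohorts to $U$. By Lemma
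\ref{equal} and \eqref{conc}, an old cohort lacks more than $3\sqrt\eta\,n$
chunks with probability at most $\rho$. Hence $U^\circ\le U_j+L\rho$ for
$j:=\lfloor n-3\sqrt\eta\,n\rfloor$.

Apply Lemma \ref{band} with $\Pi=L$ and $g=e^{-L^3}$ on $[s-1,s]$. A mass of at
most $2L$ is present at some point of this interval. Each unit of it enters
$\BB_j$ at most once and acquires at most $n-j$ chunks there. Hence
$\int U_j^2\,dt=O(L^4\sqrt\eta)$, and
$\int_{s-1}^s(U^\circ)^2=O(L^5\sqrt\eta)$ in the clock $s$. But $U^\circ$
increases only when peers reach age $1$, and so at rate at most $L$. If
$U^\circ(s)=u$, then $U^\circ\ge u/2$ on $[s-u/(2L),s]$. Therefore
$u^3=O(L^6\sqrt\eta)$, which proves (a).

(b) Let $g=e^{-L^3}$. Lemma \ref{floor} and \eqref{Pw} give
$\dot w\ge n(K-d)(w+g)$, while $-L^3\le\log(w+g)\le L$. Integrate.

(c) The interval $[s-L^{-2},s]$ lasts at least $L^{-3}$ in the clock $t$. By
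(b) and \eqref{Pw}, the $t$-average of $K+w$ over it is at most $d+o(1)$. So
(a) and \eqref{slopes} give $\kappa(s)\le d+o(1)$. If $P(s)^2>2$, then
\eqref{slopes} gives
\[
Y(s)\le\int_0^1\frac{db}{\sqrt{P(s)^2-2b}}=P(s)-\sqrt{P(s)^2-2},
\]
so that $\sqrt{P^2-2}\le\kappa\le d+o(1)$. The lower bound on $P$ follows from
the upper bound and $P\ge Y-o(1)$.
\qed

\subsection{Proof of Theorem \ref{quad}}
Here $\sigma:=1/(nd)$ is fixed. By \eqref{Pw} and Lemma \ref{macro}(a),
\[
\sigma\dot P=\sigma+Y-P+K+O(n^{-1/300}).
\]
By Lemma \ref{macro}(b), $\int K\,dt=O(L^3/n)$ over intervals of unit length.
Let $P_+$ and $P_-$ be the upper and lower limits of $P$. Solving the linear
equation above, we find, for some $e=O(n^{-1/300})$,
\[
P_+\le\sigma+1/P_-+e,\qquad P_-\ge\sigma+1/P_+-e .
\]
Multiply these by $P_-$ and $P_+$ respectively and subtract. This gives
$\sigma(P_+-P_-)\le2Le$. Hence both limits converge, as $n\to\infty$, to the
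positive root of $P(P-\sigma)=1$. The long-run average of $w$ is $\sigma$, so
$D(D+\sigma)\to1$. In the original units this reads
$D(D+1/\delta)\to1/(\lambda\beta_0)$.
\qed

\section{The rarest chunk and the threshold}\label{rare}

We now fix $d$ and a small number $\tau<\min(d,1/100)$. Positive constants
$c,C$ may depend on both, and $n$ is large in terms of both. By Lemma
\ref{macro}(c), eventually $c\le P\le C$ and
\[
k(s):=(\kappa(s)-\tau)_+\le d-\tau/2 .
\]
Let $\TT:=\{(a,b):0\le a\le b-\tau,\ b\le1-\tau\}$. Let $\zeta_\tau$ and
$\zeta'_\tau$ be the two integrals in \eqref{integrals} restricted to $\TT$.
They tend to $\zeta$ and $1$ as $\tau\to0$. We take $\tau$ so small that
\begin{equation}\label{super}
(1-\tau)\zeta_\tau>(1+2\tau)^2 .
\end{equation}

\subsection{A renewal inequality}
Let $v_i:=w+K-x^{F-i}$ be the mass of peers which hold $i$ and lack at most one
chunk. We measure the availability of chunk $i$, and of the rarest chunk, by
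\[
\vartheta_i(s):=\frac1{P(s)}\Big(v_i(s)+
\int_\tau^{1-\tau}\frac{p_i(s,b)}{b\,P(s-b)}\,db\Big),\qquad
\theta(s):=\min\{\nu,\ \min_i\vartheta_i(s)\}.
\]
The function $\theta$ is continuous, and eventually $\theta\ge e^{-3L^3}$ by
Lemma \ref{floor}. Define
\[
\Gamma(b,k):=\frac1b+\frac k{d-k},\qquad
\II(s):=\iint_\TT\frac{\Gamma(b,k(s))\,\theta(s-b+a)}{(1-a)\,P(s)\,P(s-b)}\,da\,db .
\]

\begin{lemma}\label{renewal}
Eventually $\theta(s)\ge\min\{\nu,(1-\tau)\II(s)\}$.
\end{lemma}

\proof
Consider a tagged peer of age $a\le1-\tau$. By Lemma \ref{equal}, for every
$B$,
\[
\av{\1_B(1-p)}+\nu\le(1-a)|B|/n+3\sqrt\eta .
\]
A cohort of age $b\in[\tau,1-\tau]$ has $|B|\le(b+\nu)n<n-1$, except with
probability $\rho=o(p_i(s,b))$. Counting these cohorts and the mass $v_i$, we
get $H_i\ge(1-o(1))\vartheta_i/(1-a)$. Since $\theta\le\nu\to0$ and
$\rho=o(\theta)$, \eqref{hazard} yields
\begin{equation}\label{linear}
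p_i(s,b)\ge(1-o(1))\int_0^b\frac{\theta(s-b+a)}{1-a}\,da,\qquad
\tau/2\le b\le1-\tau .
\end{equation}

It remains to bound $v_i$. Fix $s$, write $k=k(s)$, and let
\[
G:=\iint_\TT\frac{\theta(s-b+a)}{(1-a)P(s-b)}\,da\,db=O(\nu).
\]
We work on the interval $[s-n^{-1/2},s]$. There, the cohort born at time $s-b$
has age between $b-\tau/2$ and $b$. So \eqref{linear} and \eqref{conc} give
$h_i\ge v_i+(1-o(1))G$. The mass $v_i$ decreases only through departures, and
it increases whenever an $(F-i)$-peer obtains $i$. Hence
$\dot v_i\ge n(x^{F-i}h_i-dv_i)$. When $v_i\le\tau/2$, Lemma \ref{macro}(a) and
\eqref{slopes} show that $x^{F-i}=K+w-v_i\ge k$. At such times,
\[
\dot v_i\ge n\big((1-o(1))kG-(d-k)v_i\big).
\]
The solution of the corresponding linear equation, started at $0$, stays below
$\tau/2$ and relaxes at rate at least $cn$. Comparing with it, we get
$v_i(s)\ge(1-o(1))kG/(d-k)$. Together with \eqref{linear}, this gives
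$\vartheta_i(s)\ge(1-o(1))\II(s)$ for every $i$.
\qed

\subsection{Recovery is permanent}
Put $c_0:=1/(2d^2+6)$.

\begin{lemma}\label{escape}
If $\limsup_{s\to\infty}\II(s)>c_0\nu$, then eventually $|P-1|\le2\tau$.
\end{lemma}

\proof
Let $\phi(u):=(1-\tau-u)\1(\tau\le u\le1-\tau)$. The substitution $u=b-a$ shows
that $c\,\phi*\theta\le\II\le C\,\phi*\theta$. Since $\theta\le\nu$, Lemma
\ref{renewal} gives $\theta\ge c\,\phi*\theta$ eventually.

Choose a late time $s_1$ with $\II(s_1)>c_0\nu$. Then
$\int_{s_1-1}^{s_1}\theta\ge c\nu$. The fourfold convolution of $\phi$ is
bounded away from zero on $[1,3]$, so $\theta\ge c\nu$ on $[s_1+1,s_1+2]$. We
continue in steps of length $\tau$. For each $T$, this gives $c_T\in(0,1)$,
independent of $n$ and of the solution, such that $\theta>c_T\nu$ on
$[s_1+1,s_1+T]$. Let $s_2\le\infty$ be the first later time at which
$\theta=c_T\nu$. We choose $T$ below.

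On $[s_1+1,s_2]$ we have $h_i\ge\tau P\vartheta_i-C\rho\ge c\,c_T\nu$ for every
$i$. By \eqref{Pw}, $n\sum_ix^{F-i}h_i=1+\dot w-\dot P$. Since $n\nu\to\infty$,
the integral of $K$ over any unit subinterval is $o(1)$. The same is true of
$w$, by \eqref{Pw}. Lemma \ref{macro}(a) and \eqref{slopes} now give
\[
P=Y+o(1)\qquad\text{on }[s_1+2,s_2].
\]
Let $s\in[s_1+3,s_2]$, and suppose that $P\le M$ on $[s-2,s]$. Then
$1/P\le M+o(1)$ on $[s-1,s]$. If $P(s)\ge1+\tau$, then also $P\ge1$ on
$[s-\tau,s]$, by \eqref{slopes}. Hence, for large $n$,
\[
P(s)-1\le\max\{\tau,\ (1-\tau)(M-1)+\tau^2\}.
\]
Iterating this bound, we find $T$, depending only on $d$ and $\tau$, such that
$P\le1+2\tau$ on $[s_1+T-2,s_2]$. Then $|P-1|\le2\tau$ on $[s_1+T-1,s_2]$.

If $s_2$ were finite, \eqref{super} would give
\[
(1-\tau)\II(s_2)\ge(1-\tau)\zeta_\tau(1+2\tau)^{-2}c_T\nu>c_T\nu=\theta(s_2),
\]
contrary to Lemma \ref{renewal}. So $s_2=\infty$.
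\qed

\subsection{Proof of Theorem \ref{main}(a) and (b)}
The long-run $t$-average of $w$ is $1/(nd)$. So a solution to which Lemma
\ref{escape} applies satisfies the bounds in both (a) and (b), once $\tau$ is
small and $n$ is large. This covers symmetric solutions. For these, all the
$p_i$ are equal, so Lemma \ref{equal} gives $\theta=\nu$ eventually, and then
$\II\ge\zeta_\tau\nu/(d^2+3)\ge2c_0\nu$.

Consider a solution to which Lemma \ref{escape} does not apply. By Lemma
\ref{renewal}, eventually
\begin{equation}\label{starved}
\theta\ge(1-\tau)\II .
\end{equation}
Choose a sequence of time horizons along which the $t$-average of $P$ tends to
its upper limit. Pass to a subsequence along which the $s$-averages of $P$,
$1/P$, $\log P$ and $k$ converge, and denote their limits by bars. Put
$m:=\exp\overline{\log P}$. Since $dt=ds/P$, Jensen's inequality and the
definition of $\kappa$ give
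\begin{equation}\label{means}
D\le1\big/\,\overline{1/P}\le m,\qquad \bar k\ge\overline{P-1/P}-\tau .
\end{equation}

Let $Z:=\zeta_\tau+\zeta_\tau'\,\bar k/(d-\bar k)$, and let $\varpi$ be the
probability measure on $\TT$ with density $\Gamma(b,\bar k)/(Z(1-a))$. Applying
Jensen's inequality to \eqref{starved}, we get
\[
\log\theta(s)\ge\log((1-\tau)Z)+\int\Big[\log\theta(s-b+a)
-\log\big(P(s)P(s-b)\big)+\log\frac{\Gamma(b,k(s))}{\Gamma(b,\bar k)}\Big]d\varpi .
\]
Average this over $s$. The terms in $\log\theta$ cancel, because $\log\theta$
is bounded. The function $\Gamma(b,k)=(1/b-1)+d/(d-k)$ is log-convex in $k$,
being a sum of log-convex functions. So the average of the last term is
nonnegative in the limit. Hence
\begin{equation}\label{jensen}
m^2\ge(1-\tau)\Big(\zeta_\tau+\zeta'_\tau\frac{\bar k}{d-\bar k}\Big).
\end{equation}

Suppose now that (a) or (b) fails for infinitely many $n$. Let $\tau\to0$ along
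a sequence. For each $\tau$, choose an offending solution with $n\ge1/\tau$ so
large that all the above applies. Along a subsequence, $m$ and $\bar k$
converge. Call their limits $m_*$ and $k_*$. Since $m_*$ is finite,
\eqref{jensen} gives $0\le k_*<d$ and
\begin{equation}\label{limit1}
m_*^2\ge\zeta+\frac{k_*}{d-k_*}.
\end{equation}

We also need a lower bound on $k_*$. For $\mu\ge m_c$, let
\[
\ell_\mu(y):=\mu-\frac1\mu+\Big(\mu+\frac1\mu\Big)\log\frac y\mu
\]
be the tangent at $\mu$ to $y-1/y$, regarded as a function of $\log y$. Suppose
that $f(\mu)\ge d$. By Lemma \ref{macro}(c) and Lemma \ref{tangent} in the
Appendix, eventually $P\ge2/(3\mu)$, and so $P-1/P\ge\ell_\mu(P)$. Then
\eqref{means} gives
\begin{equation}\label{limit2}
k_*\ge\ell_\mu(m_*)\qquad\text{whenever }\mu\ge m_c\text{ and }f(\mu)\ge d .
\end{equation}

{\em Case 1: $m_*\ge m_c$.} We have $f(m_*)>d$. In (a), this is because
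$d<d_c$. In (b), it is because $m_*\ge m(d)+\epsilon$, by \eqref{means}. Taking
$\mu=m_*$ in \eqref{limit2} gives $k_*\ge m_*-1/m_*$. Then \eqref{limit1} gives
\[
d\ge k_*\Big(1+\frac1{m_*^2-\zeta}\Big)\ge f(m_*),
\]
a contradiction.

{\em Case 2: $m_*<m_c$.} This can occur only in (a), so $d<d_c$. Put
$\ell:=\ell_{m_c}$. The function
\[
\Phi(\xi):=\log\Big(\zeta-1+\frac{d_c}{d_c-\ell(e^\xi)}\Big)-2\xi
\]
is strictly convex on $\{\xi:\ell(e^\xi)<d_c\}$. Replacing $\ell(e^\xi)$ by
$e^\xi-e^{-\xi}$ changes neither its value nor its derivative at $\log m_c$.
Since $f\ge d_c$ with equality at $m_c$, the modified function is nonnegative
near $\log m_c$ and vanishes there. So $\Phi$ and $\Phi'$ vanish at $\log m_c$,
and $\Phi(\log m_*)>0$. By \eqref{limit2} with $\mu=m_c$,
\[
m_*^2<\zeta+\frac{\ell(m_*)}{d_c-\ell(m_*)}\le\zeta+\frac{k_*}{d_c-k_*}
\le\zeta+\frac{k_*}{d-k_*},
\]
contrary to \eqref{limit1}.
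\qed

\subsection{Proof of Theorem \ref{main}(c)}
Choose $m_\pm$ within $\epsilon/2$ of $m(d)$, with $m_c<m_-<m(d)<m_+$. Then
$f(m_-)<d<f(m_+)$. Put $K_\pm:=m_\pm-1/m_\pm$. Call the labels other than $F-i$
and $F$ {\em ordinary}. Let $\mathcal X$ be the compact convex set of vectors
$x\ge0$ which are invariant under permutations of $F-i$, satisfy
\[
x^F=1/(nd),\qquad K_-\le x^{F-i}\le K_+,
\]
and give mass at most $1/(nK_-)$ to the ordinary labels of each size.

For $x\in\mathcal X$, let $\psi(A)$ be the probability that a tagged peer,
started empty in the frozen environment $x$, ever has label $A$. Such a peer
visits exactly one label of each size. Define a continuous map as follows. It
keeps $x^F$. It replaces $x^A$ by $\psi(A)/(nh_{F\setminus A})$ for ordinary
$A$. It replaces $x^{F-i}$ by the point of $[K_-,K_+]$ nearest to
$\psi(F-i)/(nh_i)$. For ordinary $A$ we have
$h_{F\setminus A}\ge x^{F-i}\ge K_-$, so the map preserves $\mathcal X$. By
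Brouwer's theorem it has a fixed point $x$. If $K_-<x^{F-i}<K_+$, then the
flows into and out of each label $A$ both equal $\psi(A)$, and $x$ is an
equilibrium. We show that this is so for large $n$.

Write $h^-_j$ and $h^+_j$ for $h_{F\setminus A}$ when $A$ is an ordinary label
of size $j$, without and with $i$ respectively. A uniform $r$-subset of $F-i$
lies in a given set of size $j$ with probability at most $(j/(n-1))^r$. Summing
over $r$ gives $h_j^\pm=P-O(1/(n-j))$. Summing the fixed point equations then
gives
\begin{equation}\label{club}
P=x^{F-i}+1/P+o(1),\qquad\text{and so}\qquad m_--o(1)\le P\le m_++o(1).
\end{equation}

Let $z_l$ be the mass of the labels of size $l$ containing $i$, so that
$z_n=w$. Put $\vartheta:=\sum_{l=1}^nnz_l/l$. If $|A|=j$ and $B$ is a uniform
$l$-subset of $F$, then the $n-j$ numbers $\E[\,|B\setminus A|^{-1};\,r\in B]$,
$r\notin A$, are equal, and their sum is $\Pb(B\not\subset A)$. Condition on
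$i\in B$, an event of probability $l/n$. It follows that an ordinary peer of
size $j$ lacking $i$ takes $i$ as its next chunk with probability
\begin{equation}\label{tj}
t_j=\frac1{(n-j)h_j^-}\sum_{l=1}^n\frac{nz_l}l
\bigg(1-\binom jl\Big/\binom nl\bigg).
\end{equation}
The fixed point equations also give
\begin{equation}\label{zl}
z_l=\frac1{nh^+_l}\Big(1-\prod_{j<l}(1-t_j)\Big),\qquad l<n .
\end{equation}
By \eqref{integrals},
\[
\sum_{0\le j<l<n}\frac1{l(n-j)}\to\zeta,\qquad
\sum_{0\le j<l<n}\frac1{n(n-j)}\to1,
\]
and the terms with $l>n-\sqrt n$ contribute $o(1)$ to both sums.

Use first the bounds $t_j\le\vartheta/((n-j)h_j^-)$ and
$1-\prod(1-t_j)\le\sum t_j$. They give
$\vartheta\le w+(\zeta/P^2+o(1))\vartheta$. As $m_-^2>\zeta$, we obtain
$\vartheta=O(1/n)$. They also give $\sum_jt_j=O(L/n)$, and
$nz_l/l=O(\vartheta L/n)$ for $l<n$. The ratio of binomial coefficients in
\eqref{tj} is at most $(j/n)^l$, and it vanishes for $l=n$. So it changes the
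sum there by $O(\vartheta L/(n-j))$. Hence
$t_j=(1+o(1))\vartheta/((n-j)P)$, uniformly for $j\le n-\sqrt n$. Returning to
\eqref{zl}, we find
\[
\vartheta=w+(\zeta+o(1))\frac{\vartheta}{P^2},\qquad
h_i=w+(1+o(1))\frac\vartheta{P^2},\qquad \psi(F-i)=1-o(1).
\]
Thus $h_i=(1+o(1))\,w\,(1+1/(P^2-\zeta))$. By \eqref{f} and \eqref{club},
\[
\frac{\psi(F-i)}{nh_i}=(1+o(1))\,\frac d{f(P)}\,x^{F-i}.
\]
If $x^{F-i}=K_-$, then $P=m_-+o(1)$ and the right side exceeds $K_-$. If
$x^{F-i}=K_+$, then $P=m_++o(1)$ and the right side is less than $K_+$. Neither
is possible at a fixed point. So $x$ is an equilibrium. It is admissible because
$w>0$, and it has $h_i=O(1/n)$ and $D=P-w\ge m_--o(1)$.
\qed

\section{Performance with a fixed number of chunks}\label{fixed}

We return to the original units and allow $\gamma\ne\beta$. In
\cite[Section 5]{KKS}, the symmetric equilibrium for two chunks is shown to
outperform the client-server system when $\lambda$ is small, even if $\beta$ is
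the same in both. With $\beta$ unchanged, this gain is lost under any
imbalance between the two chunks. Moreover, for small $\lambda$ the equilibrium
is not unique for any $n\ge2$.

\begin{theorem}\label{small}
Let $\beta,\gamma,\delta>0$.
\begin{enumerate}
\item[(a)] If $n=2$ and $\lambda\beta\le\delta^2$, then every admissible
solution with $x_0^{\{1\}}\ne x_0^{\{2\}}$ has $D\ge\delta/(\lambda\beta)$.
\item[(b)] Fix $n\ge2$. For all sufficiently small $\lambda$ and each chunk
$i$, there is a locally asymptotically stable positive equilibrium with
$x^{F-i}=\delta/\beta+O(\lambda)$ and all other coordinates $O(\lambda)$. Its
download time is $\delta/(\lambda\beta)+O(1)$ as $\lambda\to0$.
\end{enumerate}
\end{theorem}

\proof
(a) From \eqref{ODE},
\[
\frac d{dt}\log\big|x^{\{1\}}-x^{\{2\}}\big|=\beta(x^\emptyset-w),\qquad
\frac d{dt}\log x^\emptyset=\frac\lambda{x^\emptyset}-\beta(P-x^\emptyset).
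\]
Let $[\,\cdot\,]$ denote the average over $[1,T]$, and let $T\to\infty$. All
coordinates grow at most linearly. So the first identity and
$\dot P=\lambda-\delta w$ give
$[x^\emptyset]\le[w]+o(1)\le\lambda/\delta+o(1)$. The second identity and
Jensen's inequality give
\[
[P]\ge[x^\emptyset]+\frac\lambda{\beta[x^\emptyset]}-o(1).
\]
The function $y+\lambda/(\beta y)$ decreases on $(0,\sqrt{\lambda/\beta}\,]$,
and this interval contains $\lambda/\delta$. Hence
$[P]\ge\lambda/\delta+\delta/\beta-o(1)$, and $[P-w]\ge\delta/\beta-o(1)$.

(b) Write $x^F=\lambda\omega$. For ordinary labels, write $x^A=\lambda y^A$ if
$i\notin A$ and $x^A=\lambda z^A$ if $i\in A$. Use $P$ as a coordinate in place
of $x^{F-i}$. Then \eqref{ODE} takes the form
\begin{align*}
\dot P&=\lambda(1-\delta\omega),\\
\dot y&=e_\emptyset+P\mathsf My+\lambda q_1,\\
\dot z&=P\mathsf Nz+\lambda(\omega\mathsf By+q_2),\\
\dot\omega&=(\beta P-\delta)\omega+P\,\mathsf c\cdot z
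+\lambda(-\beta\omega^2+\omega\,\mathsf b\cdot y+q_3).
\end{align*}
Here $e_\emptyset$ is the unit vector of the empty label, and
$\mathsf b,\mathsf c$ are constant vectors. The matrices $\mathsf M$ and
$\mathsf N$ describe acquisitions from $(F-i)$-peers. They are triangular, with
diagonal entries $-\beta$ and $-\gamma$ respectively and nonnegative entries
elsewhere. The matrix $\mathsf B\ge0$ describes downloads of $i$ from seeds.
The $q_j$ are quadratic in $(y,z,\omega)$, and $q_2,q_3$ vanish when $z=0$.

Set $\omega=1/\delta$. For $\lambda=0$, the last three right sides vanish at
$z=0$, $P=\delta/\beta$, $y=-(P\mathsf M)^{-1}e_\emptyset>0$. Their Jacobian in
$(z,P,y)$ is block triangular and invertible there. The implicit function
theorem gives an equilibrium with
\[
P=\delta/\beta+O(\lambda),\qquad
z=-\lambda\omega(P\mathsf N)^{-1}\mathsf By+O(\lambda^2).
\]
It is positive for small $\lambda$, because $\mathsf By>0$.

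As $\lambda\to0$, all but two eigenvalues of the linearisation tend to
$-\delta$ or $-\gamma\delta/\beta$, and the other two tend to $0$. Let $\mu$ be
one of these two, with eigenvector $(\hat P,\hat y,\hat z,\hat\omega)$. The
middle two equations give
\[
\hat y=O(1)\hat P+O(\lambda)\hat\omega,\qquad
\hat z=O(\lambda)\hat P+\big(z/\omega+O(\lambda|\mu|+\lambda^2)\big)\hat\omega .
\]
Substitute these in the linearisation of the last equation, and use the
equilibrium relation $\dot\omega=0$. We obtain
\[
\mu\hat\omega=\big(\beta/\delta+O(\lambda)\big)\hat P
+\big(-\lambda\beta/\delta+O(\lambda|\mu|+\lambda^2)\big)\hat\omega,
\qquad \mu\hat P=-\lambda\delta\hat\omega .
\]
Hence $\mu^2+\lambda\beta\mu/\delta+\lambda\beta=O(\lambda|\mu|^2+\lambda^2)$.
It follows that $|\mu|=O(\sqrt\lambda)$, and then that
$\operatorname{Re}\mu=-\lambda\beta/(2\delta)+O(\lambda^{3/2})<0$.
\qed

\section{Final remarks and open problems}\label{final}

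\subsection{Stability of the slow equilibria}
Theorem \ref{main}(c) asserts existence only. We have proved that equilibria
with a rare chunk attract their neighbours when $n$ is fixed and $\lambda$ is
small, but not throughout the range $d>d_c$. At $d=d_c$ we have not determined
the worst case.

\subsection{Unequal rates and rates of convergence}
Theorems \ref{main} and \ref{quad} assume $\gamma=\beta$. Otherwise, holders
and non-holders of the rare chunk draw on the club at different speeds, and the
common clock $s$ is lost. Also, our error terms decay too slowly to give useful
numerical bounds for a few hundred chunks.

\subsection{The stationary stochastic network}
We let $N\to\infty$ first, then $t\to\infty$, and then $n\to\infty$. With a
small inflow of seeds, one can instead ask about the stationary law of the
Markov chain. We do not know whether, for $d>d_c$ and large $N$, it favours the
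fast regime or the slow one.

\appendix
\section{The tangent calculation}

\begin{lemma}\label{tangent}
Let $\mu\ge m_c$. Then $f(\mu)^2+2<9\mu^2/4$, and $y-1/y\ge\ell_\mu(y)$ for all
$y\ge2/(3\mu)$.
\end{lemma}

\proof
Write $v=\mu^2$. The derivative
\[
f'(\mu)=1-\frac{(\zeta-1)(3v-\zeta)}{v(v-\zeta)^2}
\]
is less than $-0.01$ at $v=2.89$. So $m_c>1.7$, and in particular $v>2.8$.
Hence
\[
\frac{f(\mu)}\mu=1+\frac{\zeta-1}{v(v-\zeta)}<1+\frac{0.645}{2.8\times1.155}<1.2,
\qquad \frac{f(\mu)^2+2}{\mu^2}<1.44+0.72<\frac94 .
\]

As a function of $\log y$, the difference $y-1/y-\ell_\mu(y)$ is convex for
$y\ge1$, with minimum $0$ at $y=\mu$. It is concave for $y\le1$. So it is
enough to check the point $y=2/(3\mu)$, where the inequality reads
\[
(v+1)\log(3v/2)\ge\tfrac52v-\tfrac53 .
\]
At $v=2.8$, the left side exceeds $5.45$ and the right side is below $5.34$.
The derivative of their difference is $\log(3v/2)+1/v-3/2$, which is positive
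at $2.8$ and increasing thereafter.
\qed

\end{document}
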